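# How Often May a Regression Tree Be Regrown?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gordon and Olshen proved almost sure consistency for regression trees which are only ever refined as data accrue. We allow the tree to be discarded and regrown at prescribed sample sizes $n_1<n_2<\cdots$. Our trees have axis-parallel quantile splits, use every axis regularly, and are grown to $n^{\theta+o(1)}$ observations per leaf, $0<\theta<1$. If the features have continuous marginals and the response has a moment of order greater than $1/\theta$, consistency persists provided the number of regrowths between $t$ and $t^2$ is bounded. Under the same assumptions, convergence in logarithmic density holds for every schedule. For the greedy splitting rule in two or more dimensions, and schedules with $\liminf n_{j+1}/n_j>1$, the boundedness condition is also necessary. When it fails, the predictions of a binary response have, for a Baire generic law, upper limit 1 and lower limit 0 almost surely.

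*Key words and phrases:* Recursive partitioning, almost sure convergence, refitting, differentiation of integrals.

## 1. Introduction and Summary

The subject of this paper is a regression tree which is rebuilt from time to time as its training sample grows. Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ be independent and identically distributed, with $X\in\mathbb R^d$ and $h(x)=E\{Y\mid X=x\}$. The first $n$ observations determine a partition $Q^{(n)}$ of $\mathbb R^d$ into boxes, and $\hat h_n(x)$ is the mean response in the box containing $x$.

Gordon and Olshen [8] gave conditions under which $\hat h_n(X)\to h(X)$ almost surely, together with a greedy splitting rule designed to meet them. Their partitions must be nested, so that a split made on a handful of observations is kept forever. We ask how often one may start afresh. For their splitting rule the answer is, roughly, each time the sample size is squared. Starting afresh each time it is doubled is too often.

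Section 2 defines the trees. They have quantile splits, use every axis regularly, and are grown to $n^{\theta+o(1)}$ observations per leaf. The coordinates of $X$ have continuous distributions throughout, and for the positive results $E|Y|^p<\infty$ for some $p>1/\theta$.

In Section 3 we show that almost sure convergence survives if the number of regrowth times in $[t,t^2]$ is bounded in $t$. Section 4 deduces that for an arbitrary schedule the sample sizes at which the prediction is appreciably wrong have logarithmic density zero. In particular, if the tree is regrown at every doubling, the median of the predictions of all the trees grown so far is almost surely consistent. No smoothness of $h$ is assumed.

Section 5 contains the main work. Let $d\ge2$, let the splits be greedy, and suppose that the regrowth times increase at least geometrically but violate the condition of Section 3. Then for a Baire generic law of $(X,Y)$, with $Y$ binary and $X$ having a density on the unit cube, $\hat h_n(X)$ almost surely oscillates between 0 and 1. The same happens if the tree is regrown at every $n$. Section 6 discusses the limits of these results.

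The closest earlier work is that of Olshen [10]. Answering questions in [8], he showed that non-nested partitions into shrinking boxes can fail to be almost surely consistent, and that failure is generic in the regression function. His partitions are constructed from a chosen function rather than by a splitting rule, and each is retained for as long as the proof requires. His examples therefore do not decide whether an actual algorithm fails, or how much regrowth it tolerates.

Convergence of the integrated error does not need nesting; see [4, 7, 9]. Bladt and Lemvig [2] obtain almost sure pointwise convergence of honest trees under continuity assumptions. The pointwise failures of Cattaneo, Klusowski, and Tian [6] come from very unbalanced splits, which are excluded here.

Our construction borrows two ideas. That many boxes of incomparable shapes obstruct differentiation goes back to Bohr, Saks [11], and Busemann and Feller [5]; see also Stokolos [12]. That an unbounded counterexample can be made bounded by absorbing it into the law of $X$ is Dudley's argument in [8, Section 6]. The new task is to find a single law which makes the greedy rule choose the required shapes at the prescribed sample sizes.

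## 2. Preliminaries

A *box* is a product of intervals $(a,b]$, possibly infinite. A *split* on axis $e$ at threshold $t$ divides it into two daughters according to whether $x_e\le t$. It is a *$q$-quantile split* if neither daughter receives more than the fraction $q$ of the observations in the box. The law $F$ of $X$ has continuous marginals.

Fix $q\in(\frac12,1)$, an integer $r\ge d+1$, and a sequence $k(n)$ with
$$\log k(n)/\log n\to\theta\in(0,1).$$
A tree grown from $n$ observations is *regular* if

- a node is split exactly when it holds at least $k(n)$ observations;
- all splits are $q$-quantile splits;
- any $r+d$ consecutive splits along a path involve every axis.

We ignore the finitely many $n$ for which $k(n)$ exceeds $n$ or is too small for such splits to exist.

The *greedy tree* is defined as follows. An axis is *overdue* at a node if the path to the node has at least $r$ splits and none of the last $r$ used that axis. If some axis is overdue, only the overdue axis of least index is *eligible*. Otherwise all axes are eligible. Among the $q$-quantile splits on eligible axes, take one which most reduces the residual sum of squares. Ties, including the placement of a threshold between observations, are resolved by any fixed measurable convention. This is the splitting rule of [8, Section 5], where $r=4d$, $q<\frac34$, and our $k(n)$ is written $8k(n)$.

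The greedy tree is regular. Indeed, if an axis were missing from $r+d$ consecutive splits, the last $d$ of them would be on $d$ distinct other axes.

A *schedule* is a nonrandom infinite set $\mathcal N=\{n_1<n_2<\cdots\}$, and its *epochs* are the intervals $[n_j,n_{j+1})$. A *regular scheme* is a sequence of finite partitions $Q^{(n)}$ into boxes, $n\ge n_1$, each depending measurably on the first $n$ observations, such that

- for $n\in\mathcal N$, $Q^{(n)}$ consists of the leaves of a regular tree;
- for $n\notin\mathcal N$, $Q^{(n)}$ refines $Q^{(n-1)}$, and each new box holds at least $(1-q)k(n)$ observations.

Within an epoch the tree may thus be left alone or extended leaf by leaf, as in [8]. The scheme is *greedy* if the trees at the times in $\mathcal N$ are greedy.

A set of integers is *sparse* if the number of its members in $[t,t^2]$ is bounded in $t$. A schedule is *crowded* if it has a subsequence which is not sparse and in which each term is at least twice the preceding one. If $\liminf n_{j+1}/n_j>1$, the schedule is either sparse or crowded, as one sees by retaining every $J$th term for a large $J$. The schedule $2^{2^j}$ is sparse. The schedules $j$, $2^j$, and $\lfloor\exp\exp j^a\rfloor$ with $0<a<1$ are crowded.

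Write $B^{(n)}(x)$ for the box of $Q^{(n)}$ containing $x$, and $h_n(x)$ for the $F$-mean of $h$ over it. Let $P$ be the law of $(X,Y)$ and $\hat P_n$ the empirical law. We use the following consequence of the Vapnik–Chervonenkis relative deviation inequalities [3, Theorem 5.1]. There is a constant $c_1=c_1(d)$ such that for every $P$ and $n\ge2$, with probability at least $1-n^{-2}$,
$$|\hat P_n(A)-P(A)|\le\eta P(A)+\frac{c_1\log n}{\eta n}\tag{2.1}$$
simultaneously for all $\eta\in(0,1]$ and all products $A$ of a box and an interval.

The hyperplane $x_e=t$ *cuts* a box if the box meets both $\{x_e\le t\}$ and $\{x_e>t\}$. The next lemma is a quantitative form of the use of quantile splits in [7].

**2.2. Lemma.** *Let $M$ be a probability on $\mathbb R^d$. Suppose that in a finite tree each daughter has at most $q$ times the $M$-mass of its parent, any $r+d$ consecutive splits involve every axis, and all leaves have depth at least $H$. Then the leaves cut by a hyperplane $x_e=t$ have total mass at most $q^{\lfloor H/(r+d)\rfloor}$.*

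*Proof.* Follow a point with law $M$ down the tree. It reaches a cut leaf only by staying in cut nodes. At a split on axis $e$ at most one daughter is cut, so the conditional probability of staying is at most $q$. Every path has at least $\lfloor H/(r+d)\rfloor$ such splits. ∎

## 3. Almost Sure Convergence under Sparse Regrowth

**3.1. Theorem.** *Consider a regular scheme, and assume that $F$ has continuous marginals and $E|Y|^p<\infty$ for some $p>1/\theta$. For every schedule, $\int|\hat h_n-h|^p\,dF\to0$ almost surely. If the schedule is sparse, then also $\hat h_n(X)\to h(X)$ almost surely.*

The first assertion is of a familiar kind and is included for comparison with Section 5. The proof rests on three lemmas, in which the assumptions of the theorem are in force. By treating $Y^+$ and $Y^-$ separately with the same partitions, we may suppose $Y\ge0$. The first lemma adapts the truncation argument of [8].

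**3.2. Lemma.** *Almost surely, $Q^{(n)}$ has at most $n$ boxes for all large $n$, and*
$$\sup_x\frac{|\hat h_n(x)-h_n(x)|}{1+h_n(x)}\to0.$$

*Proof.* Almost surely (2.1) holds for all large $n$. Each box of $Q^{(n)}$ held at least $(1-q)k(m)$ observations at some time $m\le n$ in the current epoch. Hence $F(B)\ge n^{\theta-1-o(1)}$ uniformly over $B\in Q^{(n)}$, which gives the first claim.

Almost surely $\max_{i\le n}Y_i\le n^{1/p}$ for large $n$, and $E(Y-n^{1/p})_+=O(n^{1/p-1})$. Apply (2.1) with $\eta=1/\log n$ to $B\times(y,\infty)$ and integrate over $0<y<n^{1/p}$. This gives
$$\Big|\frac1n\sum_{i\le n}Y_iI_B(X_i)-\int_Bh\,dF\Big|\le\frac1{\log n}\int_Bh\,dF+O(n^{1/p-1}\log^2n).$$
The last term is $o(F(B))$ uniformly, because $1/p<\theta$. By (2.1), the empirical mass of $B$ is $(1+o(1))F(B)$, also uniformly. Division completes the proof. ∎

**3.3. Lemma.** *There is a constant $c_2>0$ such that almost surely, for all large $n\in\mathcal N$ and every hyperplane $x_e=t$, the cut boxes of $Q^{(n)}$ have total $F$-mass at most $n^{-c_2}$. Moreover, almost surely $h_n\to h$ in $L^p(F)$.*

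*Proof.* Every leaf of a regular tree has depth at least $\log(n/k(n))/\log(1/(1-q))$. By (2.1), its $F$-mass is eventually at most twice its empirical mass. The first claim follows from Lemma 2.2 applied to the empirical law.

Refinement cannot increase the mass of the cut boxes. So the conditional expectation given $Q^{(n)}$ of the indicator of any box converges to that indicator in $L^p(F)$. These indicators span a dense subspace, and conditional expectations are contractions. ∎

**3.4. Lemma.** *Let $\mathcal M$ be a nonrandom infinite sparse subset of $\mathcal N$. Almost surely, $\hat h_n(X)\to h(X)$ as $n\to\infty$ through the epochs which begin in $\mathcal M$.*

*Proof.* Fix a training sequence for which the two preceding lemmas hold, and write $\mathcal M=\{m_1<m_2<\cdots\}$. By sparseness there is a $J$ with $m_{j+J}^{c_2}\ge m_{j+1}^3$ for all large $j$.

Let $Q$ be the last partition of the epoch beginning at $m_j$. For large $j$ the faces of its boxes lie in at most $2dm_{j+1}$ hyperplanes. A box of $Q^{(m_{j+J})}$ which is cut by none of them lies inside a box of $Q$. The other boxes have total mass at most
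$$2d\,m_{j+1}m_{j+J}^{-c_2}\le2d\,m_{j+1}^{-2},$$
which is summable in $j$.

Fix a residue class of $j$ modulo $J$, and list in order all partitions of the corresponding epochs as $Q_1,Q_2,\ldots$. By the Borel–Cantelli lemma, for $F$-almost every $x$ the boxes containing $x$ decrease from some index $l=l(x)$ onward. For such $x$ and $m\ge l$, its box in $Q_m$ is also its atom in the common refinement $Q_l\vee\cdots\vee Q_m$.

For each fixed $l$, the conditional expectations of $h$ given these refinements form a martingale in $m$ and converge almost everywhere. Therefore $h_n$ converges almost everywhere along $Q_1,Q_2,\ldots$, and Lemma 3.3 identifies the limit as $h$. There are only $J$ residue classes. Lemma 3.2 and Fubini's theorem finish the proof. ∎

*Proof of Theorem 3.1.* Lemmas 3.2 and 3.3 give the first assertion. The second is Lemma 3.4 with $\mathcal M=\mathcal N$. ∎

## 4. Convergence in Logarithmic Density

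Since Lemma 3.4 applies to every sparse subset of a schedule, one can average over such subsets.

**4.1. Theorem.** *Under the assumptions of Theorem 3.1, for every schedule,*
$$\frac1{\log N}\sum_{n_1\le n\le N}\frac{\min(1,|\hat h_n(X)-h(X)|)}{n}\to0\quad\text{almost surely.}$$
*If $n_j=2^j$, any median of $\hat h_{n_1}(X),\ldots,\hat h_{n_J}(X)$ tends to $h(X)$ almost surely as $J\to\infty$.*

*Proof.* Let $Z_n$ be the maximum of $\min(1,|\hat h_m(X)-h(X)|)$ over the epoch containing $n$, with $Z_n=0$ for $n<n_1$. For $z\in[0,1]$ put $t_j(z)=\lfloor\exp2^{j+z}\rfloor$.

Among the epochs which meet $\{t_j(z):j\ge1\}$, at most one begins in each interval $(t_{j-1}(z),t_j(z)]$. Their starting times therefore form a sparse set, and $Z_{t_j(z)}\to0$ almost surely by Lemma 3.4. By Fubini's theorem and bounded convergence, $\int_0^1Z_{t_j(z)}\,dz\to0$ almost surely. The substitution $u=2^{j+z}$ gives
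$$\int_{2^j}^{2^{j+1}}Z_{\lfloor\exp u\rfloor}\,du=o(2^j).$$
Summation over $j$ yields $\sum_{n\le N}Z_n/n=o(\log N)$, which proves the first assertion.

When $n_j=2^j$ it follows that $\sum_{j\le J}Z_{n_j}=o(J)$. So for each $\varepsilon>0$ only $o(J)$ of the first $J$ predictions err by more than $\varepsilon$. ∎

## 5. Almost Sure Divergence of the Greedy Splitting Rule

Let $\mathcal P$ be the set of laws of $(X,Y)$ on $(0,1]^d\times\{0,1\}$ for which $X$ has a density. It is a complete metric space under total variation. In this section all boxes are intersected with $(0,1]^d$.

**5.1. Theorem.** *Let $d\ge2$, and consider a greedy scheme with a crowded schedule. For every law in a dense $G_\delta$ subset of $\mathcal P$,*
$$\limsup_j\hat h_{n_j}(X)=1\quad\text{and}\quad\liminf_j\hat h_{n_j}(X)=0\qquad\text{almost surely.}$$

Together with Theorem 3.1 this answers our question.

**5.2. Corollary.** *Let $d\ge2$ and $\liminf n_{j+1}/n_j>1$. A greedy scheme satisfies $\hat h_n(X)\to h(X)$ almost surely for all laws with continuous feature marginals and bounded response if and only if its schedule is sparse.*

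To prove the theorem we make three small changes to an arbitrary law. The first fixes the top of the tree. The second is a faint signal which steers the lower splits. It contains near ties which large samples resolve and smaller samples do not, so that $L$ different sample sizes produce leaves of $L$ different shapes. The third concentrates a little mass with $Y=1$ in such a way that each shape is misled on a small set, and these $L$ sets are independent.

Suppose a split sends the fraction $\pi$ of the mass of $B$ to the lower daughter, and that the daughters have mean responses $\bar y_-$ and $\bar y_+$. Its *gain* is
$$G=\sqrt{\pi(1-\pi)}\,(\bar y_--\bar y_+)=E\{Y\psi(X)\mid X\in B\},$$
where $\psi$ is the indicator of the lower daughter, standardized to have mean 0 and variance 1 in $B$. The reduction in the sum of squares is the number of observations in $B$ times the square of the empirical gain. So the greedy rule maximizes the absolute empirical gain.

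**5.3. Lemma.** *Let $P\in\mathcal P$ and $\varepsilon>0$. Within distance $\varepsilon$ of $P$ there is a law $P^*$ with the following properties.*

(i) *Its feature law $F^*$ has a density $f$ bounded away from $0$ and $\infty$, and its regression $h^*$ is bounded away from $0$ and $1$.*

(ii) *There are finitely many disjoint boxes, called sites, of total mass greater than $1-\varepsilon$, on each of which $f$ and $h^*$ are constant.*

(iii) *Let $P_n$ have feature density $f$ and regression $h^*+v_n$, where $\sup|v_n|\to0$. Suppose that samples of size at least $n$, with no tied coordinates, have empirical laws within $O(n^{-\gamma})$ of $P_n$, uniformly on the sets $B\times\{y\}$, where $0<\gamma\le1$. Then for large $n$ and each site $R$, the greedy tree has a node whose faces are within $O(n^{-\gamma})$ of those of $R$. The sequence of axes leading to this node depends only on $R$ and ends with $d$ distinct axes.*

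*Proof.* First approximate $P$ by a law whose two class densities are positive and constant on the cells of a finite grid. We keep its feature density $f$ and modify its regression while building a finite tree, one level at a time.

At a node $B$, call $(e,\pi)$ *admissible* if axis $e$ is eligible and $\pi\in[1-q,q]$. Choose an admissible split $(e^*,\pi^*)$ maximizing $|G|$ for the current law. Let $\psi^*$ be its standardized indicator and $\sigma$ the sign of its gain, with $\sigma=1$ if the gain is zero. Add $\kappa\sigma\psi^*$ to the regression on $B$, where $\kappa>0$ is small.

This adds to the gain of each split $\kappa\sigma$ times the correlation of its indicator with $\psi^*$. For splits on the same axis with $\pi<\pi'$, the correlation is
$$\sqrt{\frac{\pi(1-\pi')}{\pi'(1-\pi)}}\le1-\frac{\pi'-\pi}2.$$
For splits on different axes its absolute value is bounded away from 1, by compactness. Thus for some $c_B>0$ and all admissible splits,
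$$|G(e,\pi)|\le|G(e^*,\pi^*)|-c_B\big(|\pi-\pi^*|+I_{\{e\ne e^*\}}\big).\tag{5.4}$$

A further change of the regression by at most $\kappa'$ changes $G(e,\cdot)$ by a function whose supremum and Lipschitz constant are $O(\kappa')$. The sign of $G$ is constant near $(e^*,\pi^*)$. Hence (5.4), with a smaller constant, survives every sufficiently small uniform change of the regression. Choose the successive values of $\kappa$ so small that the earlier inequalities, property (i), and the distance bound are preserved.

By Lemma 2.2, at some fixed depth the nodes which lie inside single grid cells have mass greater than $1-\varepsilon$. On such a node the current regression is constant, since the corrections made at its ancestors are constant there. All gains vanish, so any admissible split may be chosen. The same holds at its descendants.

Continue the construction below these nodes for $d$ more levels, using distinct axes along each path. This is possible because an overdue axis cannot have been used in these levels. The resulting nodes are the sites, and (ii) holds.

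For (iii), note that (5.4) holds under $P_n$ for large $n$, with fixed constants. Suppose inductively that a greedy node $\hat B$ has the same history of axes as $B$, and faces within $O(n^{-\gamma})$ of those of $B$. It holds a fixed fraction of the sample and is therefore split. At each of its $q$-quantile thresholds, the empirical fraction and gain are within $O(n^{-\gamma})$ of the $P_n$ values in $B$. One such threshold on axis $e^*$ has empirical fraction $\pi^*+O(1/n)$. Since $G$ is Lipschitz in $\pi$, (5.4) forces the greedy split to have $e=e^*$ and $\pi=\pi^*+O(n^{-\gamma})$. As $f$ is bounded below, its threshold has the same accuracy. ∎

We now make the second and third changes. Fix $\varepsilon$ and $P^*$. Choose $\delta\in(0,\varepsilon)$ with $2\delta<\inf h^*$, and then positive integers $\ell,L,w$ with
$$\delta2^\ell>1/\varepsilon,\qquad(1-2^{-\ell})^L<\varepsilon,\qquad\sup\Phi\big([2h^*(1-h^*)]^{-1/2}\big)^w<\varepsilon,\tag{5.5}$$
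where $\Phi$ is the standard normal distribution function. Put $s=r+2-d\ge3$ and
$$K=2^{L\ell+1}\frac{\sup f}{\inf f},\qquad\lambda=\frac1{100(r+1)^2L},\qquad\omega=\frac{\lambda}{4(r+d)}\cdot\frac{\log(1-(1-q)/(2K))}{\log(1-q)}.$$
Note that $0<\omega<\lambda/4$.

A crowded schedule contains a sequence of $L$-tuples $m_1<\cdots<m_L$ along which
$$m_1\to\infty,\qquad m_{i+1}/m_i\to\infty,\qquad\log m_L/\log m_1\to1.\tag{5.6}$$
To see this, take $Lj^2$ terms of its non-sparse subsequence in some interval $[t,t^2]$. One of the $j$ intervals $[t^{1+a/j},t^{1+(a+1)/j}]$ contains $Lj$ of them. Retain every $j$th of those.

Write $n=m_1$ and $D=\lfloor(1-\theta)\log_2n\rfloor$. Limits are now taken along (5.6). Implied constants may depend on everything fixed so far, but not on $n$ or on the point $x$. Define
$$T=\Big\lfloor\frac{(1-\lambda)D}{r+1}\Big\rfloor,\qquad g_i=\lfloor i\lambda D\rfloor,\qquad\alpha_i=T+(s-1)g_i,\qquad\beta_i=sT-(s-1)g_i,$$
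and put $a_i=\alpha_i+\lceil\omega D\rceil$ and $b_i=\beta_i+\lceil\omega D\rceil$. For large $n$ we have $\alpha_i,\beta_i\ge T$ and
$$(r+1)(g_L+w)\le T/50,\qquad\alpha_{i+1}-\alpha_i=\beta_i-\beta_{i+1}\ge2\lambda D-O(1).\tag{5.7}$$

Within a site $R$, use affine coordinates in which $R$ is the unit cube. Number the axes so that the last $d$ splits leading to $R$ are on axes $1,3,4,\ldots,d,2$, in that order. (For $d=2$ the order is $1,2$.) A *dyadic box of type* $(j_1,\ldots,j_d)$ is a product of dyadic intervals of lengths $2^{-j_e}$. Its *depth* is $\sum j_e$.

*The steering signal.* Call $g_i,\ldots,g_i+w-1$ the *gates of group $i$*. For any gate $g$ and any $i$, put
$$N_{i,g}=m_iF^*(R)2^{-(r+1)g}.$$
By (5.7), $N_{i,g}\ge n^{0.9}$ for large $n$. Let $\Delta_j=N_{i,j}^{-1/2}$ if $j$ is a gate of group $i$, and $\Delta_j=D^{-5}$ if $j$ is not a gate. Then $0<\Delta_j\le D^{-5}$. Let $\rho$ have period 1 and equal $1$ on $(0,\frac12]$ and $-1$ on $(\frac12,1]$. Define
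$$v(x)=\sum_{e=1}^d\sum_{j=0}^D(-1)^ju_{e,j}\,\rho(2^jx_e),$$
where
$$u_{1,j}=D^{-2}+jD^{-5},\qquad u_{2,j}=D^{-2}+sjD^{-5}-\Delta_j,\qquad u_{e,j}=\tfrac12D^{-2}\quad(e\ge3).$$
Thus $\sup|v|=O(1/D)$, and
$$u_{1,a}-u_{2,b}=(a-sb)D^{-5}+\Delta_b.\tag{5.8}$$

*The concentrated mass.* Let $E_i$ be the set where binary digits $a_i+1,\ldots,a_i+\ell$ of $x_1$ agree with digits $b_i+1,\ldots,b_i+\ell$ of $x_2$. These sets involve disjoint digits, so they are independent under the uniform law, each with probability $2^{-\ell}$. Put
$$\chi=\prod_{i=1}^L2^\ell I_{E_i}.$$
The mean of $\chi$ over a dyadic box is the product of the means of its factors. The $i$th factor has mean 1 if $j_1\le a_i$ or $j_2\le b_i$. Since the $a_i$ increase and the $b_i$ decrease,
$$\chi\text{ has mean 1 if }\min(j_1,j_2)\le T,\text{ or if }j_1\le a_i\text{ and }j_2\le b_i\text{ for some }i.\tag{5.9}$$

Let $P'$ agree with $P^*$ off the sites. On each site give the classes $Y=1$ and $Y=0$ the respective densities
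$$f\cdot\big(h^*+v+\delta(\chi-1)\big)\quad\text{and}\quad f\cdot(1-h^*-v).$$
For large $n$, $P'$ belongs to $\mathcal P$ and is within $\delta+o(1)$ of $P^*$. Its feature law $F'$ satisfies $F'\ge(1-\delta)F^*$. Its feature density lies between $f/2$ and $2^{L\ell}f$, so the ratio of any two of its values is at most $K$.

In the next three lemmas $i$ is fixed and the sample consists of $m_i$ observations from $P'$. Say that a box is *$\eta$-close* to $B$ if each of its faces is displaced from that of $B$ by at most $\eta$ times the corresponding side of $B$.

**5.10. Lemma.** *Suppose (2.1) holds. Let $B$ be a dyadic box of depth at most $(r+1)T$, with $j_1\le\alpha_i+sw$ and $j_2\le\beta_i$. Put $N=m_iF'(B)$. Let $\tau=D^7/N$ if the depth is at most $T$, and $\tau=D^7/N+2^{-\omega D}$ otherwise. Let $\hat B$ be $\eta$-close to $B$, where $\eta\le D^{-6}$.*

*Then any best $q$-quantile split of $\hat B$ on axis $e$ has its threshold within $O(D^2\tau)$ side lengths of the midpoint of $B$. Its absolute gain equals both*
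$$u_{e,j_e}+O(D^{-6})\qquad\text{and}\qquad(-1)^{j_e}\hat G_e(B)+O(\tau+\eta),\tag{5.11}$$
*where $\hat G_e(B)$ is the empirical gain of the midpoint split of $B$ itself.*

*Proof.* By (5.9), $N\ge n^{\theta+\lambda(1-\theta)-o(1)}$, so $\tau$ is at most a negative power of $n$. Rescale $B$ to the unit cube. Write $u=u_{e,j_e}$ and $\sigma=(-1)^{j_e}$, and let $\mu$ be the mean of $h^*+v$ on $B$. Put $I=[(1-q)/2,(1+q)/2]$.

First consider the ideal gain. Let $\phi$ denote distance to the nearest integer. The integral of $h^*+v-\mu$ over $B\cap\{x_e\le t\}$ is
$$S_0(t)=\sigma\sum_{j=0}^{D-j_e}(-1)^ju_{e,j_e+j}\,2^{-j}\phi(2^jt).$$
The sums $\Lambda_J(t)=\sum_{j=0}^J(-1)^j2^{-j}\phi(2^jt)$ are those of the alternating Takagi function (see [1]). From $\Lambda_J(t)=\phi(t)-\frac12\Lambda_{J-1}(2t)$ and $\phi(2t)\le2\phi(t)$, induction gives $0\le\Lambda_J\le\phi$. Also $\Lambda_J(\frac12)=\frac12$.

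Coefficients on one axis differ by $O(D^{-4})$. For $j\ge1$ the function $2^{-j}\phi(2^jt)$ is 1-Lipschitz and vanishes at $\frac12$. Hence
$$\sigma S_0(t)=u\Lambda_{D-j_e}(t)+O(D^{-3}|t-\tfrac12|).$$
Since $\phi(t)/\sqrt{t(1-t)}\le1-|t-\frac12|$, the ideal gain $G_0(t)=S_0(t)/\sqrt{t(1-t)}$ satisfies, for $t\in I$,
$$\sigma G_0(\tfrac12)=u,\qquad-O(D^{-3})\le\sigma G_0(t)\le u-\tfrac13D^{-2}|t-\tfrac12|.\tag{5.12}$$

Now let $M(t)$ and $S(t)$ be $N^{-1}$ times the sums of $1$ and of $Y_j-\mu$, respectively, over the observations in $\hat B\cap\{x_e\le t\}$. For $t<t'$ in $I$, the increments of $M(t)-t$ and of $S(t)-S_0(t)$ are
$$O\big(D^{-6}(t'-t)+\tau\big).\tag{5.13}$$
There are three sources of error.

- Sampling contributes $O(D^{-6}(t'-t)+D^7/N)$, by (2.1) with its parameter equal to $D^{-6}$.
- Replacing the cross-section of $\hat B$ by that of $B$ contributes $O(\eta(t'-t))$, because the densities are bounded.
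- Replacing $\chi$ by 1 on the slab $B\cap\{t<x_e\le t'\}$ contributes nothing if the depth is at most $T$ or if $e\ge3$, by (5.9). Otherwise, apart from volume $O(2^{-\omega D})$, the slab is a union of dyadic boxes with $j_1=a_i$ and $j_2=b_i$, and (5.9) applies to those.

The same reasoning shows that $M(t)-t$ and $S(t)-S_0(t)$ on $I$, as well as $M(\infty)-1$ and $S(\infty)$, are $O(D^{-6})$. In particular all $q$-quantile thresholds lie in $I$, and $\frac12$ is one of them.

The empirical gain in $\hat B$ is
$$\hat G(t)=\frac{S(t)-M(t)S(\infty)/M(\infty)}{\sqrt{M(t)(M(\infty)-M(t))}}.$$
This expression has bounded first and second derivatives in its four arguments on the relevant range, and $S_0$ is 1-Lipschitz. Thus $\hat G-G_0=O(D^{-6})$ on $I$, and its increments obey (5.13).

By (5.12), $\sigma\hat G$ is positive at any maximizer $\hat t$ of $|\hat G|$, and
$$0\le\sigma\hat G(\hat t)-\sigma\hat G(\tfrac12)\le-\tfrac14D^{-2}|\hat t-\tfrac12|+O(\tau).$$
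This locates $\hat t$ and gives the first formula in (5.11). The second follows because, by (2.1), the symmetric difference of $\hat B$ and $B$ holds $O(\eta N+D)$ observations. ∎

Call a point of a site *typical* if none of its coordinates has a run of more than $\sqrt D$ equal digits among its first $2D$ binary digits. Typical points fill all but $o(1)$ of the site. For $j\le D$, each coordinate of a typical point is at distance at least $2^{-j-\sqrt D-2}$ from the multiples of $2^{-j}$.

**5.14. Lemma.** *Let $x$ be typical. With probability at least $1-\varepsilon-o(1)$, uniformly in $x$, (2.1) holds and the greedy tree has a node containing $x$ which is $o(1)$-close to a dyadic box of type*
$$(\alpha_i+O(1),\ \beta_i+O(1),\ T,\ldots,T).$$

*Proof.* We show in turn that the nodes containing $x$ stay close to dyadic boxes, that the choice of axes is determined except at gates, and that the path usually turns at a gate of group $i$.

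*Accuracy.* Work on the event (2.1). By (5.9), the integral of $\chi-1$ over any box within a site is $O(2^{-T})$. So Lemma 5.3(iii) applies with $v_n=v$ on the sites, $v_n=0$ elsewhere, and some $\gamma>0$. The resulting node near $R$ contains $x$, because $x$ is typical.

Follow the path of $x$ from this node for as long as the type satisfies the hypotheses of Lemma 5.10. Each node holds $(1+o(1))N$ observations. This exceeds $k(m_i)$, so the node is split. The relative error $O(D^2\tau)$ of the split is at most a negative power of $n$, so $x$ lies on the same side of the actual threshold as of the dyadic midpoint.

This error bound does not depend on the earlier errors. By typicality, a face remains a face of the box containing $x$ for at most $\sqrt D+1$ further splits on its axis. Its relative error is thus magnified by at most $n^{o(1)}$. By induction, the requirement $\eta\le D^{-6}$ continues to hold.

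*The choice of axes.* By (5.11), the eligible axis with the largest current coefficient $u_{e,j_e}$ is chosen whenever its margin is at least $D^{-5}$. In particular axes $3,\ldots,d$ are used only when overdue.

Group the splits below $R$ into periods of length $r+1=s+d-1$. Suppose the preceding $d$ splits were on axes $1,3,\ldots,d,2$, as is true initially. Then nothing is overdue at positions $1,\ldots,s-1$ of the period. Axes $1,3,\ldots,d,2$ fall due at positions $s,s+1,\ldots,r+1$, respectively, unless used earlier in the period.

Start a period at type $(sg,g,\ldots,g)$. If $g$ is not a gate, (5.8) shows that the first $s$ splits are on axis 1, and the remaining ones are forced. The same is true if $g$ is a gate and axis 1 wins the first comparison. The period then ends at type $(s(g+1),g+1,\ldots,g+1)$.

If instead axis 2 wins at the gate $g$, say that the path *turns* there. From then on $sj_2-j_1\ge2$: a split on axis 2 increases this quantity by $s$, while the single forced split on axis 1 in each period decreases it by 1. By (5.8), axis 2 wins every free comparison. So this period and all later ones consist of $s-1$ splits on axis 2 followed by splits on $1,3,\ldots,d,2$.

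In both cases the period ends with the assumed sequence of axes. No two axes are ever overdue together, so our renumbering is harmless. After $T$ periods, a path which turned at $g$ has type
$$\big(T+(s-1)g,\ sT-(s-1)g,\ T,\ldots,T\big).$$
If $g$ is in group $i$, this is the required type and the hypotheses of Lemma 5.10 hold along the whole path. They also hold on a path which has not yet turned, up to the last gate of group $i$.

*The gates.* For a gate $g$ in one of the groups $1,\ldots,i$, let $C_g$ be the nonrandom dyadic box of type $(sg,g,\ldots,g)$ containing $x$. Its depth is at most $T/50$, and its expected count is $N=N_{i,g}\ge n^{0.9}$.

Suppose the path reaches this gate without turning. Since $g>\sqrt D+1$, all faces of the node were created inside $R$, at boxes of smaller depth and larger expected count. So $\eta+\tau\le n^{o(1)}/N$. By (5.11), the best absolute gain on axis 1 minus that on axis 2 is
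$$(-1)^{sg}\hat G_1(C_g)-(-1)^g\hat G_2(C_g)+o(N^{-1/2}).\tag{5.15}$$

On $C_g$ put $\xi_e(z)=(-1)^{j_e}\rho(2^{j_e}z_e)$, and let $\mu_g$ be the mean of $Y$. By (5.9), the four parts of $C_g$ determined by $(\xi_1,\xi_2)$ have equal mass. The mean of $Y$ on each is $h^*+o(1)$, and the covariance of $Y$ and $\xi_e$ in $C_g$ is exactly $u_{e,j_e}$.

The quantity $(-1)^{j_e}\hat G_e(C_g)$ is the sample covariance of $Y$ and $\xi_e$ divided by the sample standard deviation of $\xi_e$. The sample means of $Y-\mu_g$ and $\xi_e$ are $O_P(N^{-1/2})$, the count is $N+O_P(N^{1/2})$, and the covariance is $o_P(1)$. Therefore $N^{1/2}$ times (5.15) equals $W_g+o_P(1)$, where
$$W_g=N^{-1/2}\sum_{j\le m_i}(Y_j-\mu_g)\big(\xi_1(X_j)-\xi_2(X_j)\big)I_{C_g}(X_j).$$

By (5.8), $EW_g=N^{1/2}\Delta_g$. This equals $(m_i/m_{i'})^{1/2}$ when $g$ is in group $i'$. Also $\operatorname{Var}W_g\to2h^*(1-h^*)$. By (5.6) and Chebyshev's inequality, the probability of turning in a group $i'<i$ tends to zero.

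In group $i$ the means equal 1. If $g<g'$, the signs belonging to $C_g$ are constant on $C_{g'}$, while those belonging to $C_{g'}$ average to zero there. On each of the four parts of $C_{g'}$, the mean of $(Y-\mu_g)(Y-\mu_{g'})$ is $h^*(1-h^*)+o(1)$. Hence $\operatorname{Cov}(W_g,W_{g'})\to0$.

The summands are bounded, so the Lindeberg theorem shows that these $w$ variables converge jointly to independent normal variables with mean 1 and variance $2h^*(1-h^*)$. By (5.5), the probability of passing all $w$ gates without turning is at most $\varepsilon+o(1)$. The argument applies along every sequence of typical points in each of the finitely many sites, which gives the uniformity. ∎

We need no control over the remaining splits beyond their regularity.

**5.16. Lemma.** *For large $n$, if $x\in E_i$ is typical and the event of Lemma 5.14 occurs, then $\hat h_{m_i}(x)>1-\varepsilon$.*

*Proof.* The node of Lemma 5.14 lies in the site and has volume $2^{-(1-\lambda)D+O(1)}$. The leaf $A$ containing $x$ holds between $(1-q)k(m_i)$ and $k(m_i)$ observations, so by (2.1) its volume is $2^{-D+o(D)}$. In passing from the node to $A$, no side can therefore shrink by a factor greater than $2^{\lambda D+o(D)}$.

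On the other hand, this passage takes at least $(\lambda-o(1))D/\log_2(1/(1-q))$ splits, and each axis receives one of every $r+d$. By (2.1), each daughter has at least $(1-q)/2$ of its parent's mass, and hence at least $(1-q)/(2K)$ of its length on the split axis. So each split multiplies that length by at most $1-(1-q)/(2K)$. By the choice of $\omega$, every side shrinks by a factor of at least $2^{3\omega D}$. The first two side lengths of $A$ thus satisfy
$$2^{-\lambda D-o(D)}\le2^{\alpha_i}|A|_1\le2^{-2\omega D},\qquad2^{-\lambda D-o(D)}\le2^{\beta_i}|A|_2\le2^{-2\omega D}.$$

By the upper bounds and typicality, all points of $A$ share the first $a_i+\ell$ digits of $x_1$ and the first $b_i+\ell$ digits of $x_2$. Hence $A\subset E_i$.

By the lower bounds, all but a fraction $o(1)$ of $A$ is a union of dyadic boxes with
$$j_1=\alpha_i+\lfloor3\lambda D/2\rfloor,\qquad j_2=\beta_i+\lfloor3\lambda D/2\rfloor.$$
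By (5.7), $j_1\le a_{i'}$ for $i'>i$ and $j_2\le b_{i'}$ for $i'<i$. On each of these boxes the $i$th factor of $\chi$ equals $2^\ell$ and the other factors have mean 1. Since $\chi$ is bounded, its mean on $A$ is $2^\ell+o(1)$. Consequently
$$P'(Y=0\mid X\in A)\le\frac1{\delta2^\ell}+o(1).$$
By (2.1) the same bound holds for the empirical proportion, and (5.5) finishes the proof. ∎

*Proof of Theorem 5.1.* By Lemma 5.3(ii) and (5.5), the typical points which lie in some $E_i$ have $F^*$-mass at least $1-2\varepsilon-o(1)$. Their $F'$-mass is thus at least $1-3\varepsilon-o(1)$. For each such point apply Lemmas 5.14 and 5.16 with the least possible $i$. Since $X$ is independent of the training sample, under $P'$ the event
$$\max_{i\le L}\hat h_{m_i}(X)>1-\varepsilon$$
has probability at least $1-4\varepsilon-o(1)$. Here $P'$ is within $2\varepsilon+o(1)$ of the arbitrary law $P$, and $m_1$ is as large as we please.

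For $J\ge1$ let $\mathcal O_J$ be the set of laws in $\mathcal P$ under which
$$\Pr\{\hat h_{n_j}(X)>1-1/J\text{ for some }j\ge J\}>1-1/J.$$
We have just shown that $\mathcal O_J$ is dense. It is also open. Indeed, the displayed probability is a supremum of probabilities of events involving finitely many observations, and each of those is continuous in total variation.

By Baire's theorem $\bigcap_J\mathcal O_J$ is a dense $G_\delta$, and on it $\limsup_j\hat h_{n_j}(X)=1$ almost surely. Replacing $Y$ by $1-Y$ turns a greedy rule into a greedy rule, possibly with another convention for ties. So the lower limit is 0 on a second dense $G_\delta$, and we intersect the two sets. ∎

## 6. Some Schedules Remain Unclassified

Theorems 3.1 and 5.1 separate the two modes of almost sure convergence studied in [8], using the splitting rule of that paper. When $d\ge2$ and the greedy tree is regrown at each doubling, the error conditional on the training sample tends to zero for every law in $\mathcal P$. Yet for a generic law the predictions at almost every point have no limit. This is a statement about distribution-free guarantees. Our construction relies on structure at arbitrarily fine scales and says nothing against results which assume smoothness.

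The logarithmic weights in Theorem 4.1 cannot be replaced by equal weights. Take $n_j=2^j$, leave the greedy tree unchanged within each epoch, and choose a law from Theorem 5.1. The function $h_n$ does not change within an epoch. By Lemma 3.2, the error therefore exceeds $\frac13$ throughout infinitely many epochs, almost surely. These epochs have upper natural density at least $\frac12$.

A schedule can be neither sparse nor crowded. An example is one with $j$ consecutive regrowths starting at $2^{2^j}$, for each $j$. Theorem 4.1 applies to it, but we have not determined whether the greedy predictions converge almost surely. The gates of Section 5 distinguish only sample sizes whose ratios are large. A decision for such schedules seems to require knowing how much a greedy tree can change when a few observations are added.

## References

[1] Allaart, P. C., and Kawamura, K. (2011/12). The Takagi function: a survey. *Real Anal. Exchange* **37**, 1–54.

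[2] Bladt, M., and Lemvig, R. F. (2026). Consistency of honest decision trees and random forests. arXiv:2601.14991.

[3] Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* **9**, 323–375.

[4] Breiman, L., Friedman, J. H., Olshen, R. A., and Stone, C. J. (1984). *Classification and Regression Trees.* Wadsworth, Belmont, CA.

[5] Busemann, H., and Feller, W. (1934). Zur Differentiation der Lebesgueschen Integrale. *Fund. Math.* **22**, 226–256.

[6] Cattaneo, M. D., Klusowski, J. M., and Tian, P. M. (2022). On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv:2211.10805.

[7] Gordon, L., and Olshen, R. A. (1980). Consistent nonparametric regression from recursive partitioning schemes. *J. Multivariate Anal.* **10**, 611–627.

[8] Gordon, L., and Olshen, R. A. (1984). Almost surely consistent nonparametric regression from recursive partitioning schemes. *J. Multivariate Anal.* **15**, 147–163.

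[9] Nobel, A. (1996). Histogram regression estimation using data-dependent partitions. *Ann. Statist.* **24**, 1084–1105.

[10] Olshen, R. A. (2007). Tree-structured regression and the differentiation of integrals. *Ann. Statist.* **35**, 1–12.

[11] Saks, S. (1934). Remark on the differentiability of the Lebesgue indefinite integral. *Fund. Math.* **22**, 257–261.

[12] Stokolos, A. M. (1988). On the differentiation of integrals of functions from $L\varphi(L)$. *Studia Math.* **88**, 103–120.
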